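# On the Disclosure and Gradient Complexity of Convex Optimization with Semi-Sensitive Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semi-sensitive differential privacy (DP) protects one part of each example, which takes one of $k$ values. Ghazi et al. (COLT 2024) showed that $\tilde O(1/(\varepsilon\alpha^2))$ examples then suffice for convex optimization with excess risk $\alpha$, whatever the dimension $d$, and with only polylogarithmic dependence on $k$. Their algorithm sees the non-sensitive features in the clear and enumerates the sensitive domain. We prove that both are necessary, and for constant $\varepsilon$ we determine both costs up to logarithmic factors.

Suppose the non-sensitive features are $s$ bits long and are held by a separate party. Any interactive protocol that needs substantially fewer examples than randomized response discloses $\tilde\Omega(\alpha^{-2}\min\{s,\,kd,\,k\alpha^{-2}\})$ bits about them. Any algorithm that needs substantially fewer examples than noisy gradient descent makes $\Omega(k/\alpha^2)$ gradient queries. We give an algorithm whose implementations attain these bounds with a near-optimal number of examples.

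## 1. Introduction

An instance of convex empirical risk minimization (ERM) consists of a dataset $D=\{(x_i,y_i)\}_{i\in[n]}$, a convex set $\mathcal W\subseteq\mathbb R^d$ of radius $R$, and a $G$-Lipschitz convex loss $\ell$. The empirical risk is $\mathcal L(w;D)=\frac1n\sum_i\ell(w;x_i,y_i)$. An algorithm with output $\hat w$ is *$\alpha$-accurate* if, for every $D$,
$$\mathbb E\,\mathcal L(\hat w;D)-\min_{w\in\mathcal W}\mathcal L(w;D)\le\alpha RG.$$

*Semi-sensitive DP* protects only $y_i\in[k]$. For brevity we call $x_i\in\{0,1\}^s$ the *features* and $y_i$ the *label*. A label may bundle many sensitive attributes, in which case $k$ is exponential in their number.

There are two classical approaches. Noisy gradient descent protects the whole example and needs $\tilde O(\sqrt d/(\varepsilon\alpha))$ examples [BST14]. Randomized response perturbs each label and needs $O(k/(\varepsilon\alpha)^2)$ examples [GGK+21, CGK+26]. Ghazi, Kamath, Kumar, Manurangsi, Meka and Zhang [GKK+24] showed that $\tilde O(1/(\varepsilon\alpha^2))$ examples suffice, and that this is nearly optimal among dimension-independent bounds. Their algorithm has two costs that the sample bound does not show.

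The first is *disclosure*: whoever holds the labels must also see the features. In online advertising, a motivating application, the two often belong to different organizations. This led to *feature-oblivious* label DP [GKK+23], in which the label holder learns nothing about the features. Randomized response works in that model. Can the polylogarithmic dependence on $k$ be obtained there too, or at least with limited disclosure?

The second is *enumeration*: each step evaluates the gradient of every example at all $k$ labels. Noisy gradient descent uses only the true labels. Can a dimension-independent bound be obtained without going through the sensitive domain?

### 1.1 Our Contributions

We answer both questions negatively, with matching upper bounds. Throughout, $\varepsilon\le1$ and $k\ge2$, and the tilde hides factors polylogarithmic in $n$, $k$ and $1/\delta$. The lower bounds allow any $\delta\le1/n$.

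Let Alice hold the features $X$ and Bob the labels $Y$. They may interact for any number of rounds, provided that the transcript $\Pi$ is DP in $Y$. The *disclosure* of the protocol is the largest value of $I(X;\Pi\mid Y)$ over input distributions.

**Theorem 1 (Informal; see Theorem 10).** *If $\alpha^{-2}\le n\ll k/(\varepsilon\alpha)^2$ and $s\ge\log_2k$, then there is a linear loss for which every $\alpha$-accurate protocol has disclosure*
$$\Omega\Big(\frac1{\alpha^2}\cdot\min\Big\{\frac s{\log k},\ kd,\ \frac k{\alpha^2}\Big\}\Big).$$

In particular, randomized response is optimal among feature-oblivious mechanisms, including those that aggregate labels across examples. At the sample size of [GKK+24], with constant $\varepsilon$ and $s\le k$, Bob must learn a $1/\mathrm{polylog}$ fraction of all $ns$ feature bits.

**Theorem 2 (Informal; see Theorem 14).** *If $\alpha^{-2}\le n\le d$ and $n\ll\sqrt d/(\varepsilon\alpha)$, then every $\alpha$-accurate semi-sensitive DP algorithm makes $\Omega(k/\alpha^2)$ gradient queries, even if it holds the entire dataset and its queries are secret.*

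**Theorem 3 (Informal; see Theorem 8).** *With $\tilde O(1/(\varepsilon\alpha^2))$ examples, accuracy $\alpha$ can be achieved using $\tilde O((k+1/\varepsilon)/\alpha^2)$ gradient queries. It can also be achieved by a protocol in which Alice sends $\tilde O\big(\frac1{\varepsilon\alpha^2}\min\{s,kd,k/\alpha^2\}\big)$ bits.*

For comparison, the algorithm of [GKK+24] makes $n^3k$ gradient queries as stated, and $nk/\alpha^2$ if its number of steps is tuned. For constant $\varepsilon$ and $n$ above the sample bound of Theorem 3, we obtain the following picture.

| Resource | Range of $n$ | Optimal cost in this range | Cost once $n$ is well above this range |
|---|---|---|---|
| Disclosure | $n\ll k/\alpha^2$ | $\tilde\Theta(\alpha^{-2}\min\{s,kd,k\alpha^{-2}\})$ | $0$ |
| Gradient queries | $n\ll\sqrt d/\alpha$ | $\tilde\Theta(k/\alpha^2)$ | independent of $k$ |

Thus extra examples reduce neither cost until there are enough of them to run the corresponding classical algorithm. The three terms in the disclosure bound correspond to sending raw features, sending the gradients at all labels, and sending sketches of those gradients.

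The results extend to strongly convex losses (Appendix C), without the smoothness assumption of [GKK+24]. For $\varepsilon=o(1)$, a gap of at most $\tilde O(1/\varepsilon)$ remains in some regimes; see Section 6.

### 1.2 Technical Overview

**Answering One Vector Query.** To estimate an average gradient with squared error $\tilde O(1/b)$, Alice sends noisy one-bit versions of $b$ random projections of each candidate gradient in a batch. Bob returns noisy sums of the bits selected by his labels. Alice fits these sums by multiplicative weights, keeping a distribution over labels for only $b$ examples.

**From Vector Queries to Convex Optimization.** This estimate is biased, and using $b\approx\alpha^{-2}$ at every step would be too expensive. A randomized telescoping sum over $b=2,4,8,\dots$ has the bias of the largest $b$, while using each $b$ in only about a $1/b$ fraction of the steps.

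**Lower Bounds.** For disclosure, we hide a parameter $\theta$ in the joint law of features and labels, leaving both marginals uniform. An accurate protocol must give Alice large Fisher information about $\theta$. An exact identity splits this information into one term per example, however the parties interact. Privacy keeps the posterior of each label nearly flat, so Alice cannot direct what she discloses at the label that matters.

For gradient queries, each example has one secret label with a nonzero gradient. A fingerprinting argument shows that the output is strongly correlated with many of these gradients. By privacy, this remains true for examples whose actual label is not the secret one. For those examples the algorithm must search.

**Comparison to Previous Work.** The closest lower bound is that of Chua et al. [CGK+26] for local label DP. It requires $n=\Omega(k^2/\varepsilon^2)$, and its loss ignores the features, so in our model Bob could optimize it alone. Lower bounds for two-party DP inner products appear in [MMP+10, HMST22]. Linear regression on vertically split data is studied through the Fisher information of transcripts in [ACC26]. We are not aware of an earlier tradeoff between disclosure, $k$ and excess risk.

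The factor $k$ in Theorem 1 is a statistical counterpart of the lower bound for single-server private information retrieval [CGKS98]. Our conditioning comes from direct sum arguments in information complexity [BR11]. Related tensorization arguments for estimating correlations appear in [HLPS19], and subgaussian scores are used to bound Fisher information in [BHÖ20].

Theorem 2 uses fingerprinting [BUV14, DSS+15] with hidden codewords, an idea used for computational hardness in [Ull13]. The query lower bounds of [MN25] concern full DP with privatized oracle answers.

Our algorithm combines the per-example weights of [GKK+24] with random projections, as in [Nik23], and the regression analysis of [KW97]. The telescoping estimator is due to [BG15]. It was used to debias private mean estimates for sparse gradients in [GGuK+24], and we use it in the same way.

## 2. Preliminaries

All norms are Euclidean, and information is measured in nats. We write $\mathrm{trunc}_c(a)$ for the point of $[-c,c]$ nearest to $a$.

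### 2.1 Differential Privacy

Two datasets are *neighbors* if they differ only in one label. A mechanism $\mathcal M$ is *$(\varepsilon,\delta)$-semi-sensitive DP* if $\Pr[\mathcal M(D)\in E]\le e^\varepsilon\Pr[\mathcal M(D')\in E]+\delta$ for all neighbors $D,D'$ and all events $E$. It is *$\rho$-zCDP* if, for neighbors, the Rényi divergence of every order $a>1$ is at most $\rho a$.

**Fact 4 ([BS16, CKS20]).** *The zCDP parameters add under adaptive composition, and $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP. The discrete Gaussian $\mathcal N_{\mathbb Z}(\sigma^2)$ has mean zero and variance at most $\sigma^2$. Adding it to an integer query of sensitivity $\Delta$ is $\Delta^2/(2\sigma^2)$-zCDP.*

### 2.2 Losses, Oracles and Protocols

The set $\mathcal W$ is closed and convex, and $\nabla\ell$ denotes a fixed subgradient of norm at most $G$. Except in Appendix C, we rescale so that $R=G=1$.

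An *oracle algorithm* receives $D$ and accesses the loss through *gradient queries* $(w,x,y)$, which return $\ell(w;x,y)$ and $\nabla\ell(w;x,y)$. Its final output must be private and accurate for every loss. Its cost is the worst-case expected number of queries.

In a *protocol*, both parties know the loss. Alice has $X=(x_i)_i$ and Bob has $Y=(y_i)_i$. They use public and private coins, and Alice outputs $\hat w$. The transcript $\Pi$ includes the public coins and takes countably many values. We require $\Pi$ to be semi-sensitive DP. Every protocol has the *rectangle property*
$$\Pr[\Pi=\pi\mid X,Y]=A_\pi(X)B_\pi(Y),$$
and Alice's coins are independent of $Y$ given $(\Pi,X)$. The disclosure is $\mathcal I=\sup I(X;\Pi\mid Y)$, where the supremum is over distributions of datasets.

**Lemma 5.** *Suppose that Alice's messages are strings of signs, with lengths determined by the public coins. Suppose also that, given $X$ and the preceding transcript, the signs in each message are independent with means in $[-\gamma,\gamma]$. Then $\mathcal I$ is at most $\gamma^2$ times the expected number of signs.*

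*Proof.* Only Alice's messages contribute to the chain rule for $I(X;\Pi\mid Y)$. Each contributes at most its expected KL divergence from a uniform string. For one sign, this is at most the $\chi^2$-divergence, which is the squared mean. ∎

The case $\gamma=1$ covers deterministic messages.

### 2.3 Concentration Bounds

A random vector $Z\in\mathbb R^p$ is *$\Sigma$-subgaussian* if $\mathbb Ee^{\langle v,Z\rangle}\le e^{\Sigma\|v\|^2/2}$ for all $v$. We use the Donsker–Varadhan inequality
$$\mathbb E_{\nu'}h\le\mathrm{KL}(\nu'\|\nu)+\ln\mathbb E_\nu e^h.\tag{1}$$
The following lemma is proved in Appendix A.

**Lemma 6.** *Let $Z\in\mathbb R^p$ be $\Sigma$-subgaussian under $\nu$.*

1. *For every $\nu'$, $\|\mathbb E_{\nu'}Z\|^2\le2\Sigma\,\mathrm{KL}(\nu'\|\nu)$.*
2. *For every positive $\bar\Sigma\ge\Sigma$, $\mathbb E_\nu e^{\|Z\|^2/(4\bar\Sigma)}\le1+(2^{p/2}-1)\Sigma/\bar\Sigma$.*
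3. *If $p=\Sigma=1$, then $\mathbb E_\nu(Z-\mathrm{trunc}_cZ)^2\le4e^{-c^2/2}$.*

## 3. Answering a Linear Vector Query with Little Disclosure

Alice has vectors $g(i,y)\in\mathbb R^d$ of norm at most 1, and wants to estimate $g(D)=\frac1n\sum_ig(i,y_i)$. Fix $\rho_0\le1$ and integers $N\ge2$ and $r$ with $\rho_0^{-1/2}\le r\le n/N$. Set
$$c=\sqrt{2\ln(4N)},\qquad\gamma^2=\frac12\Big(\frac1r+\frac1{\rho_0r^2}\Big)\le1.$$

**Theorem 7.** *For $2\le b\le N$, Algorithm 1 is $\rho_0$-zCDP for every value of the public coins, and it uses only the labels in $B$. Its output satisfies $\mathbb E\|\hat g-g(D)\|^2\le\kappa/b$, where $1\le\kappa=O(\log N\log k)$.*

> **Algorithm 1: $\mathrm{Est}_b(g)$**
>
> 1. The public coins choose, independently and uniformly, sets $S,B\subseteq[n]$ of sizes $b$ and $rb$, and vectors $h_1,\dots,h_b\in\{\pm1\}^d$. Let $q_t(i,y)=\mathrm{trunc}_c\langle h_t,g(i,y)\rangle$.
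> 2. For all $t\in[b]$, $i\in B$ and $y\in[k]$, Alice sends an independent sign $\sigma_t(i,y)$ with mean $\gamma q_t(i,y)/c$.
> 3. For all $t\in[b]$, Bob returns $\sum_{i\in B}\sigma_t(i,y_i)+\mathcal N_{\mathbb Z}(2b/\rho_0)$. Alice multiplies this by $c/(\gamma rb)$ to obtain $v_t$.
> 4. Alice lets $p_i^1$ be uniform on $[k]$ for each $i\in S$. For $t=1,\dots,b$ she computes
> $$\hat g_t=\frac1b\sum_{i\in S}\sum_yp_i^t(y)g(i,y),\qquad\hat v_t=\frac1b\sum_{i\in S}\sum_yp_i^t(y)q_t(i,y),$$
> $$p_i^{t+1}(y)\propto p_i^t(y)\exp\big((v_t-\hat v_t)\,q_t(i,y)/c^2\big).$$
> 5. Alice outputs $\hat g=\frac1b\sum_t\hat g_t$.

*Proof of Theorem 7.* **Privacy Analysis.** Given the signs, each of Bob's $b$ sums has sensitivity 2. By Fact 4 each answer is $(\rho_0/b)$-zCDP, so together they are $\rho_0$-zCDP.

**Utility Analysis.** Let $u_t=\frac1b\sum_{i\in S}q_t(i,y_i)$. Given $h_t$, the variables $u_t$ and $v_t$ are independent, and both have mean $\frac1n\sum_iq_t(i,y_i)$. Adding the variances due to $S$, $B$, the signs and Bob's noise gives
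$$\mathbb E(v_t-u_t)^2\le\frac{c^2}b+\frac{c^2}{rb}+\frac{c^2}{\gamma^2r^2b^2}\Big(rb+\frac{2b}{\rho_0}\Big)\le\frac{6c^2}b.\tag{2}$$

Consider the potential $\Psi_t=\frac1b\sum_{i\in S}\ln(1/p_i^t(y_i))\ge0$, which starts at $\ln k$. With $\lambda=(v_t-\hat v_t)/c^2$, Hoeffding's lemma gives
$$\Psi_t-\Psi_{t+1}\ge\lambda(u_t-\hat v_t)-\frac{\lambda^2c^2}2=\frac{(u_t-\hat v_t)^2-(v_t-u_t)^2}{2c^2}.$$
Summing over $t$ and using (2), we get $\sum_t\mathbb E(u_t-\hat v_t)^2\le2c^2\ln k+6c^2$.

Let $g_S=\frac1b\sum_{i\in S}g(i,y_i)$. The vector $h_t$ is independent of $S$ and $p^t$. The quantities $\langle h_t,g_S-\hat g_t\rangle$ and $u_t-\hat v_t$ differ by two averages of truncation errors. By Lemma 6(3) and Jensen's inequality, each average has second moment at most $1/N$. Hence
$$\mathbb E\|g_S-\hat g_t\|^2=\mathbb E\langle h_t,g_S-\hat g_t\rangle^2\le2\,\mathbb E(u_t-\hat v_t)^2+8/N.$$
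Averaging over $t$ and using $\mathbb E\|g_S-g(D)\|^2\le1/b$ completes the proof. ∎

## 4. From Linear Vector Queries to Convex Optimization

**Theorem 8.** *Let $\varepsilon,\alpha\in(0,1]$ and $\delta\in(0,1/2)$. Suppose that $n\ge2$ and*
$$n\ge\frac{C\log k\,(\log n)^{7/2}\sqrt{\log(1/\delta)}}{\varepsilon\alpha^2}$$
*for a sufficiently large constant $C$. Then each of the following exists, and is $\alpha$-accurate and $(\varepsilon,\delta)$-semi-sensitive DP:*

1. *an oracle algorithm that makes $\tilde O((k+1/\varepsilon)/\alpha^2)$ gradient queries;*
2. *a protocol in which both the disclosure and the expected number of bits sent by Alice are $\tilde O\big(\frac1{\varepsilon\alpha^2}\min\{s,kd,k/\alpha^2\}\big)$;*
3. *a protocol with disclosure $\tilde O\big(\frac k{\alpha^4}\big(1+\frac1{\varepsilon^2\alpha^2n}\big)\big)$.*

*Proof.* Let $N=2^L$ be the least power of two above $C'\log k\,(\log n)^3/\alpha^2$, for a large constant $C'$. Set
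$$\rho=\frac{\varepsilon^2}{16\ln(1/\delta)},\qquad M=6\log_2n,\qquad\rho_0=\rho/M.$$
The assumption on $n$ gives $\lceil\rho_0^{-1/2}\rceil\le n/N$. We choose $r$ in this range below.

Run $N$ steps of projected stochastic gradient descent (SGD) with step size $\eta$, and output the average iterate. At an iterate $w$, let $g(i,y)=\nabla\ell(w;x_i,y)$. With probability $2^{-j}$, for each $j\in[L]$, use the gradient estimate
$$\tilde g=2^j\big(\mathrm{Est}_{2^j}(g)-\mathrm{Est}_{2^{j-1}}(g)\big),\qquad\text{where }\mathrm{Est}_1:=0.$$
With the remaining probability, use $\tilde g=0$.

All levels $j$ and all public coins of the calls are drawn publicly in advance. If some example lies in more than $M$ of the sets $B$, the parties abort before interacting and Alice outputs a fixed point of $\mathcal W$.

**Privacy Analysis.** Fix public coins that do not cause an abort. A given label affects at most $M$ calls. The transcript is therefore $\rho$-zCDP, and hence $(\varepsilon,\delta)$-DP.

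**Utility Analysis.** First ignore aborts. The expectation of $\tilde g$ telescopes to that of $\mathrm{Est}_N(g)$. Conditionally on the past, Theorem 7 gives
$$\|\mathbb E\tilde g-g(D)\|^2\le\frac\kappa N,\qquad\mathbb E\|\tilde g\|^2\le\sum_{j=1}^L2^j\cdot2\big(\kappa2^{-j}+\kappa2^{1-j}\big)=6\kappa L.\tag{3}$$
Let $w^*$ be a minimizer. Each projected step satisfies
$$\langle\tilde g_t,w_t-w^*\rangle\le\frac{\|w_t-w^*\|^2-\|w_{t+1}-w^*\|^2}{2\eta}+\frac\eta2\|\tilde g_t\|^2.\tag{4}$$
By convexity, the expected excess risk is at most $2/(\eta N)+3\eta\kappa L+2\sqrt{\kappa/N}$. For $\eta=(\kappa LN)^{-1/2}$, this is $O(\sqrt{\kappa L/N})\le\alpha/2$.

Next, let $K_i$ be the number of sets $B$ that contain $i$. It is a sum of $N$ independent variables in $\{0,1,2\}$, and $\mathbb EK_i\le\frac32LrN/n\le\frac32L$. Since $2^a\le1+\frac32a$ on $[0,2]$, we have $\mathbb E2^{K_i}\le e^{9L/4}\le n^4$. The abort probability is thus at most $n\cdot n^42^{-M}=1/n$. Aborts add at most $2/n\le\alpha/2$ to the risk.

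**Cost Analysis.** The expected number of calls with parameter $b$ is at most $\frac32N/b$. Hence
$$\mathbb E\sum_{\text{calls}}b\le\tfrac32NL,\qquad\mathbb E\sum_{\text{calls}}b^2\le3N^2.\tag{5}$$

For items 1 and 2, take $r=\lceil\rho_0^{-1/2}\rceil=\tilde O(1/\varepsilon)$. A single party that holds all of $D$ need not generate the signs $\sigma_t(i,y)$ with $y\ne y_i$, because they do not affect the output. A call then takes at most $bk+rb$ gradient queries, and (5) gives item 1.

For item 2, use the cheapest of three implementations and apply Lemma 5 with $\gamma=1$.

- As written, a call costs Alice $krb^2$ bits, for a total of $O(krN^2)$.
- Alice can round every $g(i,y)$ to a fixed $1/N$-net of the unit ball, of size at most $(3N)^d$. This changes $\kappa$ by a constant factor. She sends the rounded vectors for $i\in B$, and Bob draws and publishes all the signs. Her total is $O(NLr\cdot kd\log N)$ bits.
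- Alice can send $x_i$ for every $i$ that lies in some set $S$ or $B$. Bob then runs both sides and announces the output. Her total is $O(NLr\cdot s)$ bits.

For item 3, use the first implementation with $r=\lfloor n/N\rfloor$. Lemma 5 and (5) give
$$\mathcal I\le3\gamma^2krN^2=\tfrac32kN^2\Big(1+\frac1{\rho_0r}\Big).\qquad∎$$

With more examples, no disclosure is needed. The next statement adapts the population bound of [CGK+26] to ERM.

**Proposition 9.** *If $n\ge Ck/(\varepsilon\alpha)^2$, then there is an $\alpha$-accurate $(\varepsilon,0)$-semi-sensitive DP protocol in which Alice sends nothing.*

*Proof.* For each $\varepsilon'\le1$, [CGK+26, Section 3] gives an $\varepsilon'$-DP randomizer of a label $y$ with the following property. For any vectors $g(1),\dots,g(k)$ in the unit ball, its output yields an unbiased estimate of $g(y)$ with second moment $O(k/\varepsilon'^2)$.

Run $n$ steps of SGD on public uniform indices. The $j$th time an index is drawn, Bob randomizes its label with $\varepsilon'=\varepsilon/(2j^2)$. These budgets sum to less than $\varepsilon$. At each step, $j-1$ is dominated by $\mathrm{Bin}(n,1/n)$, so $\mathbb Ej^4=O(1)$. By (4), the excess risk is $O(\sqrt{k/(\varepsilon^2n)})$. ∎

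## 5. Disclosure Lower Bound

**Theorem 10.** *There is a constant $c_0>0$ such that the following holds. Let $\varepsilon\in(0,1]$, $\delta\le1/n$, $\alpha\le c_0$, $s\ge\log_2k$, and $\alpha^{-2}\le n\le c_0k/(\varepsilon\alpha)^2$. For every $d$, there is a linear loss on the unit ball of $\mathbb R^d$, with $s$-bit features, for which every $\alpha$-accurate $(\varepsilon,\delta)$-semi-sensitive DP protocol has*
$$\mathcal I=\Omega\Big(\frac1{\alpha^2}\min\Big\{\frac s{\log k},\,kd,\,\frac k{\alpha^2}\Big\}\Big).$$

### 5.1 The Hard Instance

Let $\tau=40\alpha$, and choose integers $m,p,q$ as follows.

- If $s\ge\lfloor k/2\rfloor$, let $q=0$, $m=\lfloor k/2\rfloor$ and $p=\min\{d,\lfloor s/m\rfloor,\lfloor\tau^{-2}\rfloor\}$.
- Otherwise, let $p=1$, $m=\lfloor s/\log_2k\rfloor$ and $q=\lfloor\log_2(k/(2m))\rfloor$.

In both cases $m(p+q)\le s$ and $p\tau^2\le1$, and $k':=2m2^q$ lies in $[k/2,k]$. Moreover, $mp=\Omega(\min\{s/\log k,\,kd,\,k/\alpha^2\})$. It therefore suffices to prove $\mathcal I=\Omega(mp/\alpha^2)$.

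We use $k'$ of the labels, written $y=(a,v,\sigma)\in[m]\times\mathbb F_2^q\times\{\pm1\}$. A feature vector is $x=(u_a,z_a)_{a\in[m]}$, with $u_a\in\{\pm1\}^p$ and $z_a\in\mathbb F_2^q$. Define
$$x(y)=\sigma(-1)^{z_a\cdot v}u_a,\qquad\ell(w;x,y)=-\langle w,x(y)\rangle/\sqrt p.$$
The remaining $d-p$ coordinates of $w$ play no role, and we drop them.

Let $\nu_X$ and $\nu_Y$ be the uniform distributions on these features and labels. For $\theta\in[-\tau,\tau]^p$, let
$$P_\theta(x,y)=\nu_X(x)\nu_Y(y)\Big(1+\tfrac12\sin\langle\theta,x(y)\rangle\Big).$$
Since the sine is odd, the marginals of $P_\theta$ are $\nu_X$ and $\nu_Y$. The score is
$$f(x,y)=\nabla_\theta\ln P_\theta(x,y)=\frac{\varphi(x,y)}{2+\sin\langle\theta,x(y)\rangle},\qquad\text{where }\varphi(x,y)=x(y)\cos\langle\theta,x(y)\rangle.$$

Draw the examples $(X_i,Y_i)$ independently from $P_\theta$, and write $f_i=f(X_i,Y_i)$. Define
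$$U=\mathbb E\Big[\sum_if_i\ \Big|\ \Pi,X\Big],\qquad J(\theta)=\mathbb E\|U\|^2.$$
Thus $J(\theta)$ is the trace of the Fisher information in Alice's view. We first show that accuracy forces it to be large.

**Lemma 11.** *An $\alpha$-accurate protocol has $\sup_\theta J(\theta)\ge p/(200\alpha)^2$.*

*Proof.* The loss is linear, so we may replace $\hat w$ by its mean given $(\Pi,X)$. This is a function of $(\Pi,X)$ that does not depend on $\theta$. Draw $\theta$ uniformly from $[-\tau,\tau]^p$. The mean $g(\theta)$ of $x(y)$ under $P_\theta$ has coordinates
$$g_j(\theta)=\tfrac12\sin\theta_j\prod_{l\ne j}\cos\theta_l.$$
Since $\|\theta\|\le1$, the product of cosines is at least $1/2$, and $|\sin\theta_j|\ge\frac56|\theta_j|$. Hence $\mathbb E\|g(\theta)\|\ge\mathbb E\|\theta\|/5\ge\tau\sqrt p/10$. By Jensen's inequality, $\mathbb E\min_w\mathcal L(w;D)\le-\tau/10$.

The empirical mean of the vectors $X_i(Y_i)$ is within $\sqrt{p/n}\le\alpha\sqrt p$ of $g(\theta)$ in expectation. Accuracy therefore implies
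$$\mathbb E\langle\hat w,g(\theta)\rangle\ge(\tau/10-2\alpha)\sqrt p=2\alpha\sqrt p.$$

Now write $g_j=-\partial_j\psi_j$, where $\psi_j=\frac12(\cos\theta_j-\cos\tau)\prod_{l\ne j}\cos\theta_l$. The function $\psi_j$ takes values in $[0,\tau^2/4]$ and vanishes at $\theta_j=\pm\tau$. Also, $\partial_j\mathbb E_\theta\hat w_j=\mathbb E_\theta[\hat w_jU_j]$. Integration by parts gives
$$\mathbb E\langle\hat w,g(\theta)\rangle=\mathbb E\sum_j\psi_j\hat w_jU_j\le\frac{\tau^2}4\sup_\theta\sqrt{J(\theta)}.$$
The lemma follows because $\tau^2/4=400\alpha^2$. ∎

### 5.2 Reduction to One Example

From now on $\theta$ is fixed. Let $V_i=(\Pi,X_{<i},Y_{>i})$.

**Lemma 12.** *The following statements hold.*

1. *The channel from $(X_i,Y_i)$ to $V_i$ has the form $\Pr[V_i=\omega\mid x,y]=A_\omega(x)B_\omega(y)$, and it is $(\varepsilon,\delta)$-DP in $y$ for each $x$.*
2. *$\sum_iI(X_i;V_i\mid Y_i)\le\mathcal I$.*
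3. *There are bounded random vectors $\Delta_i$, each the sum of a function of $(V_i,X_i)$ and a function of $(V_i,Y_i)$, such that*
$$J(\theta)=\sum_i\mathbb E\big[2\langle\Delta_i,f_i\rangle-\|\Delta_i\|^2\big].$$

*Proof.* For $\omega=(\pi,x_{<i},y_{>i})$, the probability in item 1 equals
$$\Pr[x_{<i},y_{>i}]\cdot\mathbb E\big[A_\pi(x_{<i},x,X_{>i})\mid y_{>i}\big]\cdot\mathbb E\big[B_\pi(Y_{<i},y,y_{>i})\mid x_{<i}\big].$$
This has the required form. Privacy holds for each fixing of the other examples, and it is preserved by averaging over them.

For item 2, independence of the examples gives
$$I(X_i;V_i\mid Y_i)\le I(X_i;V_i,Y_{<i}\mid Y_i)=I(X_i;\Pi\mid X_{<i},Y).$$
These terms sum to $I(X;\Pi\mid Y)$.

For item 3, condition on $(\Pi,X_{\le i},Y_{>i})$. The law of the remaining variables is proportional to
$$\Big[B_\Pi(Y)\prod_{j\le i}P_\theta(X_j,Y_j)\Big]\cdot\Big[A_\Pi(X)\prod_{j>i}P_\theta(X_j,Y_j)\Big].$$
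Hence $Y_{\le i}$ and $X_{>i}$ are conditionally independent. With $T_i=\mathbb E[\sum_{j\le i}f_j\mid\Pi,X_{\le i},Y_{>i}]$, it follows that
$$\mathbb E\Big[\sum_jf_j\ \Big|\ \Pi,X,Y_{>i}\Big]=T_i+\sum_{j>i}f_j.$$
As $i$ decreases from $n$ to $0$, this is a martingale that starts at $U$ and ends at $\sum_jf_j$. Its increments are $f_i-\Delta_i$, where $\Delta_i=T_i-T_{i-1}$. Here $T_i$ is a function of $(V_i,X_i)$, and $T_{i-1}$ is a function of $(V_i,Y_i)$.

Martingale increments are orthogonal, and the $f_i$ are independent with mean zero. Therefore
$$\sum_i\mathbb E\|f_i\|^2=J(\theta)+\sum_i\mathbb E\|f_i-\Delta_i\|^2,$$
which rearranges to item 3. ∎

### 5.3 The Bound for One Example

**Lemma 13.** *Let $(x,y)\sim P_\theta$, and let $V$ be the output of a channel as in Lemma 12(1). Put $\iota=I(x;V\mid y)$. Then every bounded $\Delta=\Delta'(V,x)+\Delta''(V,y)$ satisfies*
$$\mathbb E\big[2\langle\Delta,f\rangle-\|\Delta\|^2\big]\le60\Big(\frac\iota m+\frac{\varepsilon^2p}{k'}+\delta p\Big).$$

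*Proof.* **Passing to independent inputs.** Suppose the channel is run on $\nu_X\times\nu_Y$ instead, and let $\lambda$ be the resulting law of $V$. Given $V=\omega$, the inputs remain independent. The features have law $\nu_X^\omega\propto A_\omega\nu_X$, and the label has density $\beta_\omega\propto B_\omega$ with respect to $\nu_Y$.

Let $K_\omega=\mathrm{KL}(\nu_X^\omega\|\nu_X)$. Then $\mathbb E_\lambda K_\omega$ is the value of $I(x;V\mid y)$ under $\nu_X\times\nu_Y$. Mutual information is nonnegative and concave in the input law, and $P_\theta(\cdot\mid y)\ge\frac12\nu_X$ for every $y$. Hence
$$\mathbb E_\lambda K_\omega\le2\iota.\tag{6}$$

Define $H=\langle\Delta,\varphi\rangle-\frac12\|\Delta\|^2$, and note that $H\le\frac12\|\varphi\|^2\le p/2$. We have $2P_\theta f=\nu_X\nu_Y\varphi$ and $P_\theta\ge\frac12\nu_X\nu_Y$. The quantity to be bounded is therefore at most
$$\mathbb E_{\omega\sim\lambda}\ \mathbb E_{x\sim\nu_X^\omega,\ y\sim\nu_Y}\big[\beta_\omega(y)H\big].\tag{7}$$

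**Using privacy.** Fix $y$. Apply the DP inequalities between $y$ and a uniform label to the events $\{\beta_\omega(y)>e^\varepsilon\}$ and $\{\beta_\omega(y)<e^{-\varepsilon}\}$, and average over $x\sim\nu_X$. This gives
$$\mathbb E_\lambda(\beta_\omega(y)-e^\varepsilon)_+\le\delta,\qquad\mathbb E_\lambda(e^{-\varepsilon}-\beta_\omega(y))_+\le\delta.\tag{8}$$
Let $\beta'_\omega=\min\{\beta_\omega,e^\varepsilon\}$ and $\chi_\omega=\mathbb E_{\nu_Y}(\beta'_\omega-1)^2$. Pointwise, $(\beta'_\omega-1)^2\le(e^\varepsilon-1)^2+2(e^{-\varepsilon}-\beta_\omega)_+$ and $0\le\beta'_\omega\le e$. Thus
$$\chi_\omega\le3,\qquad\mathbb E_\lambda\chi_\omega\le3\varepsilon^2+2\delta.\tag{9}$$

Call $\omega$ *good* if $\mathbb E_{\nu_Y}\beta'_\omega\ge1/2$. By (8) and Markov's inequality, the other outcomes have $\lambda$-probability at most $2\delta$. Since $H\le p/2$, those outcomes and the excess $\beta_\omega-\beta'_\omega$ together contribute at most $\delta p$ to (7).

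Fix a good $\omega$, and let $\nu_Y^\omega\propto\beta'_\omega\nu_Y$. Then $\nu_Y^\omega\le2e\,\nu_Y$. Define
$$\xi(x)=\mathbb E_{y\sim\nu_Y^\omega}\,\varphi(x,y),\qquad\zeta(y)=\mathbb E_{x\sim\nu_X^\omega}\,\varphi(x,y).$$
Move a constant from $\Delta''$ to $\Delta'$ so that $\Delta''$ has mean zero under $\nu_Y^\omega$. Under $\nu_X^\omega\times\nu_Y^\omega$ we then have
$$\mathbb EH=\mathbb E\big[\langle\Delta',\xi\rangle-\tfrac12\|\Delta'\|^2\big]+\mathbb E\big[\langle\Delta'',\zeta\rangle-\tfrac12\|\Delta''\|^2\big]\le\tfrac12\mathbb E\|\xi\|^2+\tfrac12\mathbb E\|\zeta\|^2.\tag{10}$$
Since $\mathbb E_{\nu_Y}\beta'_\omega\le1$, the right side bounds the remaining contribution of $\omega$ to (7).

**Bounding $\zeta$.** Write $\varphi(x,(a,v,\sigma))=\sigma(-1)^{z_a\cdot v}\varphi_a$, where $\varphi_a=u_a\cos\langle\theta,u_a\rangle$. Under $\nu_X$, the vector $\varphi_a$ is symmetric. It is also 1-subgaussian, because
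$$\mathbb Ee^{\langle h,\varphi_a\rangle}=\mathbb E\cosh\langle h,\varphi_a\rangle\le\mathbb E\cosh\langle h,u_a\rangle\le e^{\|h\|^2/2}.$$
For fixed $(v,\sigma)$, the $m$ vectors $\varphi(x,(a,v,\sigma))$ are independent, so their concatenation is 1-subgaussian. Lemma 6(1) gives $\sum_a\|\zeta(a,v,\sigma)\|^2\le2K_\omega$. Consequently,
$$\mathbb E_{\nu_Y^\omega}\|\zeta\|^2\le2e\cdot\frac{2K_\omega}m\le\frac{11K_\omega}m.\tag{11}$$

**Bounding $\xi$.** Let $c_{a,v}=\nu_Y^\omega(a,v,+1)-\nu_Y^\omega(a,v,-1)$. Since $\omega$ is good,
$$\|c\|^2\le\frac4{k'^2}\cdot2\sum_y(\beta'_\omega(y)-1)^2=\frac{8\chi_\omega}{k'}.$$
We have $\xi=\sum_aZ_a\varphi_a$, where $Z_a=\sum_vc_{a,v}(-1)^{z_a\cdot v}$. We may assume $c\ne0$, since otherwise $\xi=0$.

Under $\nu_X$, conditionally on $z_1,\dots,z_m$, the vector $\xi$ is $\Sigma$-subgaussian with $\Sigma=\sum_aZ_a^2$. Cauchy–Schwarz gives $\Sigma\le\bar\Sigma:=2^q\|c\|^2$, and Parseval's identity gives $\mathbb E\Sigma=\|c\|^2$. By Lemma 6(2),
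$$\ln\mathbb E_{\nu_X}e^{\|\xi\|^2/(4\bar\Sigma)}\le\ln\big(1+2^{-q}(2^{p/2}-1)\big)\le2^{-q}p,$$
where the last step uses that $q=0$ or $p=1$. Now (1) and $\chi_\omega\le3$ yield
$$\mathbb E_{\nu_X^\omega}\|\xi\|^2\le4\bar\Sigma\,(K_\omega+2^{-q}p)\le\frac{48K_\omega}m+\frac{32\chi_\omega p}{k'}.\tag{12}$$

Insert (11) and (12) into (10), and average over $\omega$ using (6) and (9). This bounds (7) by
$$\delta p+\frac{59\,\iota}m+\frac{16(3\varepsilon^2+2\delta)p}{k'},$$
which proves the lemma. ∎

*Proof of Theorem 10.* Lemmas 11, 12 and 13 give
$$\frac p{(200\alpha)^2}\le60\Big(\frac{\mathcal I}m+\frac{2\varepsilon^2np}k+\delta np\Big)\le\frac{60\,\mathcal I}m+60(2c_0+c_0^2)\frac p{\alpha^2}.$$
For small enough $c_0$, this implies $\mathcal I=\Omega(mp/\alpha^2)$. ∎

## 6. Conclusion and Open Questions

Semi-sensitive DP permits a sample complexity that is independent of $d$ and polylogarithmic in $k$. For constant $\varepsilon$, we determined up to logarithmic factors the disclosure and the number of gradient queries that this requires.

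For small $\varepsilon$, our query bounds still match when $k\ge1/\varepsilon$. The disclosure bound $k/\alpha^4$, for large $s$ and $d$, is still matched when $n\ge1/(\varepsilon\alpha)^2$. Elsewhere a gap of at most $\tilde O(1/\varepsilon)$ remains. In particular, we do not know whether the second term in Theorem 8(3) is necessary.

Theorem 10 concerns information-theoretic privacy, so it does not apply to protocols that rely on cryptography. Theorem 14 treats the loss as a black box. It would be useful to identify the structured losses for which either cost can be avoided.

## Appendix A. Proof of Lemma 6

For item 1, apply (1) to $h=\langle v,Z\rangle$ with $v=\mathbb E_{\nu'}Z/\Sigma$.

For item 2, let $\Gamma$ be an independent standard Gaussian vector in $\mathbb R^p$. Then
$$\mathbb Ee^{\|Z\|^2/(4\bar\Sigma)}=\mathbb Ee^{\langle\Gamma,Z\rangle/\sqrt{2\bar\Sigma}}\le\mathbb Ee^{\Sigma\|\Gamma\|^2/(4\bar\Sigma)}=\Big(1-\frac\Sigma{2\bar\Sigma}\Big)^{-p/2}.$$
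The right side is convex in $\Sigma/\bar\Sigma\in[0,1]$, so it lies below its chord.

For item 3, the subgaussian tail bound gives
$$\mathbb E(Z-\mathrm{trunc}_cZ)^2=\int_0^\infty2t\Pr[|Z|>c+t]\,dt\le\int_0^\infty4t\,e^{-(c^2+t^2)/2}\,dt=4e^{-c^2/2}.\qquad∎$$

## Appendix B. Gradient Query Lower Bound

**Theorem 14.** *There is a constant $c_0>0$ such that the following holds. Let $\varepsilon\in(0,1]$, $\delta\le1/n$, $\alpha\le c_0$, and $\alpha^{-2}\le n\le\min\{d,\ c_0\sqrt d/(\varepsilon\alpha)\}$. Every $\alpha$-accurate $(\varepsilon,\delta)$-semi-sensitive DP oracle algorithm for linear losses on the unit ball of $\mathbb R^d$ has cost $Q=\Omega(k/\alpha^2)$.*

*Proof.* Let $\tau=16\alpha$, and draw $\theta$ uniformly from $[-\tau,\tau]^d$. Independently for each $i$, draw the following:

- a vector $u_i\in\{\pm1\}^d$ with independent coordinates and mean $\theta$;
- a uniform secret label $z_i\in[k]$;
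- a fair coin that declares $i$ *active* or *inactive*.

If $i$ is active, let $y_i=z_i$. Otherwise, let $y_i$ be uniform on $[k]\setminus\{z_i\}$. Set $x_i=i$ and
$$\ell(w;i,y)=-\mathbf 1[y=z_i]\,\langle w,u_i\rangle/\sqrt d.$$

**Accuracy forces correlation.** The vector $\frac1n\sum_i\mathbf 1[y_i=z_i]u_i$ has mean $\theta/2$, and is within $\sqrt{d/n}\le\alpha\sqrt d$ of it in expectation. Also $\mathbb E\|\theta\|\ge\tau\sqrt d/2$. As in Lemma 11, accuracy implies
$$\mathbb E\langle\hat w,\theta/2\rangle\ge(\tau/4-2\alpha)\sqrt d=2\alpha\sqrt d.$$
Define
$$f_{ij}=\frac{1-\theta_j^2/\tau^2}{1-\theta_j^2}\,(u_{ij}-\theta_j),\qquad A_i=\langle\hat w,f_i\rangle.$$
Given $\theta$, the $f_{ij}$ are independent, with mean zero, variance at most 1 and absolute value at most 2. The score of $u_{ij}$ is $(u_{ij}-\theta_j)/(1-\theta_j^2)$. Integrating by parts with $\theta_j=-\partial_j(\tau^2-\theta_j^2)/2$ gives $\mathbb E\langle\hat w,\theta\rangle=\frac{\tau^2}2\sum_i\mathbb EA_i$. Hence
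$$\sum_i\mathbb EA_i\ge\frac{\sqrt d}{32\alpha}.\tag{13}$$

**Few secret labels are found.** Let $\pi_i$ be the probability that the algorithm queries the pair $(i,z_i)$, given that $i$ is inactive. Condition on $i$ being inactive, on the algorithm's coins, and on all variables other than $z_i$. Then $z_i$ is uniform on the $k-1$ labels other than $y_i$.

Consider the *zeroed run*, in which the loss of example $i$ is replaced by zero. Suppose it tries $t$ distinct labels other than $y_i$ for this example. The true run agrees with the zeroed run until it queries $(i,z_i)$, which happens with probability $t/(k-1)$. The expected number of queries that the true run makes to example $i$ is at least
$$\sum_{j=1}^t\Big(1-\frac{j-1}{k-1}\Big)\ge\frac t2.$$
Each example is inactive with probability $1/2$. Averaging and summing over $i$ gives
$$\sum_i\pi_i\le\frac{4Q}{k-1}\le\frac{8Q}k.\tag{14}$$

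**Privacy limits correlation.** Write $\mathbb E_0$ and $\mathbb E_1$ for expectation given that $i$ is inactive and active, respectively. Let $A_i'$ be the analogue of $A_i$ for the zeroed run. That run is independent of $u_i$ given $\theta$, so $\mathbb E_0A_i'=0$ and $\mathbb E_0A_i'^2\le1$. Given that $i$ is inactive, $A_i\ne A_i'$ with probability at most $\pi_i$.

For $\Lambda>0$, let $T=\mathrm{trunc}_\Lambda$. Since $|a-T(a)|\le a^2/(4\Lambda)$, we obtain
$$\mathbb E_0T(A_i)\le\frac1{4\Lambda}+2\Lambda\pi_i,\qquad\mathbb E_0|T(A_i)|\le1+\Lambda\pi_i.$$
Given $\theta$, the loss and the other labels, the active and inactive datasets are neighbors. Applying DP to the positive and negative parts of $T(A_i)$ gives
$$\mathbb E_1T(A_i)\le\mathbb E_0T(A_i)+2\varepsilon\,\mathbb E_0|T(A_i)|+2\Lambda\delta.$$
It follows that $\mathbb ET(A_i)\le1/(4\Lambda)+2\varepsilon+4\Lambda\pi_i+2\Lambda\delta$.

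It remains to undo the truncation. The sum $\sum_iA_i^2$ is at most the squared operator norm of the matrix $(f_{ij})$. For an $n\times d$ matrix with independent, bounded, mean-zero entries, this has expectation $O(n+d)$ [Ver18, Theorem 4.4.5]. Since $n\le d$, we get $\sum_i\mathbb E|A_i-T(A_i)|=O(d/\Lambda)$. Combining these bounds with (13) and (14),
$$\frac{\sqrt d}{32\alpha}\le2\varepsilon n+\Lambda\Big(\frac{32Q}k+2\Big)+O\Big(\frac d\Lambda\Big).$$
Take $\Lambda=C\alpha\sqrt d$ for a large absolute constant $C$, and take $c_0$ small. The first and last terms on the right then sum to at most half of the left side. Thus $32Q/k+2\ge1/(64C\alpha^2)$, and $Q=\Omega(k/\alpha^2)$. ∎

## Appendix C. Strongly Convex Case

For $\mu$-strongly convex $G$-Lipschitz losses, redefine $\alpha$-accuracy to mean expected excess risk at most $\alpha^2G^2/\mu$. Theorems 8, 10 and 14 then continue to hold, with different constants.

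**Upper bound.** Rescale so that $G=1$, and use step sizes $\eta_t=2/(\mu t)$. Strong convexity and (3) give, conditionally on the past,
$$\mathcal L(w_t;D)-\mathcal L(w^*;D)\le\langle\mathbb E\tilde g_t,w_t-w^*\rangle+\frac\kappa{\mu N}-\frac\mu4\|w_t-w^*\|^2.$$
Apply (4) and sum over $t$. The distance terms telescope, leaving excess risk $O(\kappa L\log N/(\mu N))$. This is at most $\alpha^2/(2\mu)$ by the choice of $N$. Every point of $\mathcal W$ has excess risk at most $1/(2\mu)$, so aborts add at most $1/(2\mu n)$. The privacy and cost analyses are unchanged.

**Lower bounds.** Add $\frac12\|w\|^2$ to the hard linear losses, so that $\mu=1$ and $G=2$. If the original empirical risk is $-\langle w,g\rangle$, then the new excess risk is $\frac12\|w-g\|^2$. The point $w/\|w\|$, or any unit vector if $w=0$, has excess risk at most $2\|w-g\|$ for the original loss. Hence an $\alpha$-accurate solution of the new problem yields a $6\alpha$-accurate solution of the original one, with the same privacy, disclosure and number of queries. ∎
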